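# Learning from a Crowd: Can a Reward Be Estimated Without Seeing the Alternatives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal expert never shows where its rejected actions lead, so its demonstrations alone may say nothing about its reward. We ask what changes when many optimal experts share a reward and each acts in its own unknown perturbation of a Markov Decision Process (MDP). We assume that each action has at least four possible successors and that the perturbations are independent across state-action pairs, with unknown densities. For generic rewards, every recurrent behavior on which the experts disagree then reveals the discount factor and, up to scale and shaping, the reward along that behavior. In the irreducible case this gives a dichotomy: either one policy suits every expert, or the demonstrations determine how to act optimally in every expert's dynamics. Under a smoothness assumption, the reward can be estimated from a linear system at a nearly parametric rate.

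## 1 Introduction

Inverse Reinforcement Learning (IRL) explains a choice by comparing it with the alternatives [8]. An optimal expert plays one action per state, so the outcomes of the alternatives have to come from elsewhere: a model, exploratory data, or a heuristic such as the one in SCIRL [6].

Piot, Geist and Pietquin [9] asked whether a reward is worth estimating at all. Their experiments favor IRL most clearly when the transition probabilities are perturbed while their supports stay fixed. They close by suggesting that different people are such perturbations of one MDP, and that their demonstrations could be combined. Taken literally, this leaves the learner in an awkward position. Each new person brings a new unknown dynamics and displays only the part of it that they found advantageous. Nobody is ever seen trying two actions in the same state. Can such data determine the reward?

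We show that they can, and that the information lies in the selection bias. Transition probabilities that are independent in the population become dependent among the people who choose a given policy. This dependence passes only through the value function, and it is rigid enough to determine the reward and the discount factor. The learner needs neither the law of the perturbations nor any covariate describing the experts.

We first state the identification results and compare them with earlier work. We then give an estimator that solves no MDP. The main proofs are in the appendix.

## 2 Background and Notations

### 2.1 MDPs with a Fixed Structure

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Following [9], the *structure* is the family of supports $S_{sa}\subset\mathcal S$ of the transitions. **Throughout, $|S_{sa}|\ge4$.** A dynamics $\mathcal P=(p_{sa})$ consists of *rows* $p_{sa}$, each in the open probability simplex on $S_{sa}$. A reward is a vector $R\in\mathbb R^{\mathcal S\times\mathcal A}$, and the discount factor is $\gamma\in(0,1)$. Policies are stationary and deterministic. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_t$ for the indicator of state $t$.

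Fix the structure and $\gamma$. A statement holds for *generic* $R$ if, for every $R_0$, it holds for $R(s,a)=R_0(s,a)+\xi(s)$ for Lebesgue-almost every $\xi\in\mathbb R^{\mathcal S}$. It then holds almost surely for the Gaussian state-action and state-only rewards of [9].

### 2.2 Crowds

A *crowd* is a triple $(R,\gamma,\mu)$, where $\mu$ is a law on dynamics such that:

- the rows $p_{sa}$ are independent and have densities $f_{sa}$;
- the optimal policy is almost surely unique.

An expert draws $\mathcal P\sim\mu$ once, starts from a uniform state, and follows its optimal policy forever. The learner knows the structure and sees only states and actions. Two crowds are *indistinguishable* if their trajectories have the same law.

A crowd is *connected* if each $f_{sa}$ is positive on a connected open set $U_{sa}$ and zero elsewhere. We then write $U=\prod U_{sa}$. For example, redrawing the cut points of a Garnet problem [9] makes each row uniform on its simplex. In general, the sets $U_{sa}$ may be arbitrarily small, and the densities may be irregular and different for each pair.

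### 2.3 Routines and Equivalent Rewards

A *routine* is a set $K\subset\mathcal S$ with actions $\pi(s)$, $s\in K$, under which $K$ is a recurrent class. That is, the supports $S_s=S_{s\pi(s)}$ lie in $K$ and make it strongly connected. An expert *adopts* the routine if its policy agrees with $\pi$ on $K$. Every trajectory eventually settles in a routine. A routine is *disputed* if its probability of adoption is strictly between 0 and 1.

Given a routine, let $P$ be the $K\times K$ matrix with rows $p_s=p_{s\pi(s)}$, let $f_s=f_{s\pi(s)}$, and let $r(s)=R(s,\pi(s))$. Put
$$G=(I-\gamma P)^{-1},\qquad g_t=G\mathbf 1_t,\qquad V=Gr .$$
These are functions of $P$. Let $T_s$ be the space of zero-sum vectors supported on $S_s$, so that $\dim T_s\ge3$. For $u\in\mathbb R^K$, write $[u]_s$ for the linear form $d\mapsto d\cdot u$ on $T_s$.

A potential $\varphi$ is *flat* on a set $\Omega$ of state-action pairs if it takes a single value $\varphi(S_{sa})$ on $S_{sa}$ for each $(s,a)\in\Omega$. We call $\varphi(s)-\gamma\varphi(S_{sa})$ a *shaping reward* on $\Omega$. This is the potential shaping of [7], restricted to potentials whose effect does not depend on the perturbation.

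We write $R'\simeq R$ on $\Omega$ if $R'-\kappa R$ is a shaping reward on $\Omega$ for some $\kappa>0$. For every dynamics, the values of a policy that stays in $\Omega$ then satisfy $v'=\kappa v+\varphi$. The two rewards therefore rank all such policies identically.

## 3 Theoretical Study

In the statements below, the exceptional set of rewards does not depend on $\mu$.

### 3.1 Identification on a Routine

**Theorem 1.** *Let $(R,\gamma,\mu)$ be a connected crowd with generic $R$, and let $(R',\gamma',\mu')$ be any crowd indistinguishable from it. If a routine is disputed, then $\gamma'=\gamma$ and $R'\simeq R$ on the pairs of that routine.*

The competing crowd need not be connected or have a generic reward. No irreducibility is assumed.

Here is the idea. A long trajectory reveals the matrix $P$ of the expert's routine. Among the experts who adopt the routine, $P$ has the unnormalized density
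$$h(P)=F\big(V(P)\big)\prod_{s\in K}f_s(p_s),\tag{1}$$
where $F(v)$ is the probability that no unseen action improves on the value $v$. Both $F$ and the $f_s$ are unknown.

Suppose that $h$ has a second factorization of this form, with value function $V'$. With four successors, a row can be moved without changing either $V$ or $V'$. The directions that allow this rotate as the other rows vary, and together they span $T_s$. This forces each ratio $f'_s/f_s$ to be locally constant. The remaining identity $F'(V')\propto F(V)$ then ties $V'$ to $V$.

### 3.2 The Irreducible Case

Call a policy *used* if it is optimal with positive probability. Let $\Omega$ be the set of pairs played by used policies. Under the irreducibility assumption of [9], the local conclusions fit together.

**Theorem 2.** *Let $(R,\gamma,\mu)$ be a connected crowd with generic $R$, and suppose that every used policy is irreducible. Exactly one of the following holds.*

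1. *One policy is optimal for every dynamics in $U$.*
2. *Every policy is suboptimal with positive probability, and every indistinguishable crowd satisfies $\gamma'=\gamma$ and $R'\simeq R$ on $\Omega$.*

*In the second case, for every $\mathcal P\in U$, maximizing $R'$ over the policies that stay in $\Omega$ gives an optimal policy for $R$.*

In the first case the reward cannot be recovered, since the indicator of the common policy explains the data under any discount factor. Copying that policy is then already optimal. So in this model **the reward can be estimated exactly when it is worth estimating**.

### 3.3 The Role of Independence

Without independence, even the sign of the reward can be lost.

**Proposition 1.** *Let all supports equal $\mathcal S$. Take any crowd, any nonconstant state-only reward $R'$, and any $\gamma'$. There is an absolutely continuous law on dynamics, with possibly dependent rows, under which the optimal policy for $(R',\gamma')$ is unique and the trajectories have the same law as the crowd's.*

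*Proof.* Draw $(\pi,P)$ from the crowd. The vector $V'=(I-\gamma'P)^{-1}R'$ is nonconstant, so the open subset $\{p:p\cdot V'<p_s\cdot V'\}$ of the simplex is nonempty. Draw each unplayed row at $s$ uniformly from it. Then $\pi$ is uniquely optimal for $(R',\gamma')$. ∎

The same construction applies to a single expert. With full supports, its demonstrations rule out no nonconstant state-only reward.

### 3.4 Comparison with Earlier Results

Varying the dynamics is a known way to identify a reward. Amin and Singh [2] treat an optimal expert in environments chosen by the learner. Cao, Cohen and Szpruch [3] and Rolland et al. [10] identify the reward of entropy-regularized experts from sufficiently different dynamics. Villin et al. [13] obtain finite-sample transfer guarantees by selecting these dynamics actively.

In all these results, the outcome distribution of every action is known or can be estimated. Entropy-regularized experts, in particular, play every action. Theorems 1 and 2 remove this access, at the cost of requiring a population of experts. Tennenholtz et al. [11] allow the experts' contexts to be hidden, but their learner can interact with the context-dependent environment. Here the law $\mu$ is unknown and there is no interaction.

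The closest ideas come from the study of self-selection. In a single choice among independent alternatives, observing the winner and its outcome puts little restriction on the model [12,5]. Heckman and Honoré [4,5] restore identification with observed covariates that shift the alternatives. In our argument, the expert's own transition probabilities at other states play that role, so no external covariate is needed. We also need neither the known shock distribution nor the exclusion restrictions on rewards that identify the discount factor in [1].

## 4 Estimating the Reward

Consider the second case of Theorem 2, with $\gamma$ known. Each used policy is a routine with $K=\mathcal S$. We assume:

**(S)** Each $f_{sa}$, and the function $F$ of each used policy, is $C^\infty$ outside a closed null set.

This holds when the rows are uniform on polytopes, as in Garnet problems. Indeed, $F$ is then a product of normalized volumes of polytopes cut by half-spaces, so it is piecewise rational.

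As in independent component analysis, mixed logarithmic derivatives remove the unknown product in (1). For $s\ne t$ and $e\in T_t$, let $H_{st}(e)$ be the form $d\mapsto\partial_d\partial_e\log h$ on $T_s$, where $d$ moves row $s$ and $e$ moves row $t$. Put $\Phi=\log F$ and $m_s=\nabla\Phi(V)\cdot g_s$. Since $\partial_eG=\gamma g_te^TG$, the chain rule gives
$$\gamma^{-2}H_{st}(e)=m_s(e\cdot V)\,[g_t]_s+\Big((e\cdot V)\,g_s^T\nabla^2\Phi(V)g_t+m_t(e\cdot g_s)\Big)[V]_s .\tag{2}$$

For $X\in\mathbb R^\Omega$, write $X_\pi(s)=X(s,\pi(s))$. By (2), the true reward satisfies the following equations, which are linear in $X$:
$$H_{st}(e)\wedge H_{st}(e')\wedge[GX_\pi]_s=0\qquad(s\ne t,\ \ e,e'\in T_t).\tag{3}$$
Equation (2) also gives
$$H_{st}(e)\wedge[V]_s=\gamma^2m_s(e\cdot V)\,[g_t]_s\wedge[V]_s .\tag{4}$$

The estimator takes one trajectory of length $L$ from each of $k+N$ experts. The first $k$ experts are called *anchors*.

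1. Keep the trajectories with at least $\sqrt L$ transitions from each state. Compute their policies and empirical transition matrices. Estimate $\Omega$ by the pairs that the anchors play.
2. Estimate $H_{st}$ at each anchor with a kernel density estimator, built from those of the other $N$ experts who share its policy.
3. Stack the equations (3) over the anchors, using fixed bases of the spaces $T_t$. Let $\hat R$ be the unit vector with least residual among those orthogonal to the shaping rewards.
4. Solve (4) for each $m_s$ by least squares, with $G\hat R_\pi$ in place of $V$. Reverse the sign of $\hat R$ if the sum of these numbers over states and anchors is negative.

For a new, known dynamics $\mathcal P$, let $\hat\pi_{\mathcal P}$ maximize $\hat R$ over the policies that stay in the estimated $\Omega$.

**Theorem 3.** *Under the above assumptions, for all $\beta,\delta>0$ there are a number $k$ of anchors, a kernel, a bandwidth rule and a constant $C$ with the following property. For all large $N$ and $L=N^3$, with probability at least $1-\delta$,*
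$$\sup_{\mathcal P\in U}\big\|v^*_{R,\mathcal P}-v^{\hat\pi_{\mathcal P}}_{R,\mathcal P}\big\|_\infty\le C\,N^{-1/2+\beta}.$$

By contrast, Theorem 2 shows that any fixed policy has a positive expected loss, however much data produced it. The constants $k$ and $C$ depend on the crowd, and we do not claim that they are polynomial in $|\mathcal S|$.

## 5 Conclusion and Perspectives

Optimal experts with independently perturbed dynamics reveal their common reward wherever their recurrent behavior differs. This holds although no expert ever shows an alternative and the law of the perturbations is unknown.

Several cases remain open. The proof needs four successors, so it covers the branching factors 4 and 5 used in [9], but not 2 and 3. It does not cover exactly sparse rewards, or pairs that are played only transiently. Finally, Theorem 3 is asymptotic and uses very long trajectories. A practical method would probably have to exploit the fact that, in the irreducible case, $\log F$ is a sum of terms that each involve only one state and one support.

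## Appendix: Proofs

Each appeal to genericity excludes a null set of reward vectors for one of finitely many routines or policies. All these conditions therefore hold together for generic $R$.

### A.1 The Value as a Function of the Dynamics

Fix a routine and let $n=|K|$. Let $\mathbb X$ be the affine space of real matrices whose row $s$ is supported on $S_s$ and sums to one. The symbol $\equiv$ denotes equality of rational functions on $\mathbb X$. Equality on a nonempty open set implies it.

By the Sherman–Morrison formula, adding $d\in T_t$ to row $t$ has the effect
$$V\ \longmapsto\ V+\frac{\gamma\,d\cdot V}{1-\gamma\,d\cdot g_t}\,g_t,\qquad\text{so}\qquad\partial_dV=\gamma(d\cdot V)g_t .\tag{5}$$
This holds for every $r$, so it also applies to each $g_u$ in place of $V$. The vectors $g_t$ form a basis and sum to $\mathbf 1/(1-\gamma)$. Consequently,
$$\text{the forms }[g_t]_s,\ t\ne s,\text{ span the dual of }T_s,\text{ which has dimension at least }3.\tag{6}$$
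A flat potential is constant on at least four states, so the shaping rewards on the routine form a space of dimension at most $n-3$.

**Lemma 1.** *(a) If $x\ne y$, then $g_t(x)\not\equiv g_t(y)$. (b) If $\ell\ne0$ and $\ell\cdot Gr$ does not depend on $P$, then $Gr$ is a fixed flat potential and $r$ is its shaping reward.*

*Proof.* (a) For stochastic $P$, we have $g_t(x)/g_t(t)=\mathbb E_x\gamma^{\tau}$, where $\tau$ is the hitting time of $t$. The maximum of this ratio over stochastic $P\in\mathbb X$ is $\gamma^{\operatorname{dist}(x,t)}$. So in any counterexample, $x$ and $y$ are at the same positive distance from $t$. Choose a counterexample for which this distance is least.

Differentiating in row $y$ gives $(d\cdot g_t)(g_y(x)-g_y(y))\equiv0$ for all $d\in T_y$. Since $g_y(x)\le\gamma g_y(y)$ for stochastic $P$, the coordinates of $g_t$ in $S_y$ coincide identically. But $S_y$ contains a state closer to $t$ and at least one other state. This contradicts minimality.

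(b) Suppose that $\ell\cdot g_t\equiv0$ for some $t$. Differentiating in row $s$ gives $(d\cdot g_t)(\ell\cdot g_s)\equiv0$ for all $d\in T_s$. By (a), $\ell\cdot g_s\equiv0$ for every $s$, which forces $\ell=0$. Hence no $\ell\cdot g_s$ vanishes identically.

Differentiating $\ell\cdot Gr$ now gives $[Gr]_s\equiv0$ for every $s$. So $Gr$ is flat and, by (5), independent of $P$. ∎

Let $D=\det(I-\gamma P)$ and $J_{xy}=D\,(V(x)-V(y))$. By Cramer's rule, $J_{xy}$ is a polynomial of degree at most one in each row of $P$, and it is linear in $r$.

**Lemma 2.** *For almost every $r$, each $J_{xy}$ with $x\ne y$ is irreducible and depends on every row. For such $r$:*

1. *$r$ is not a shaping reward;*
2. *$J_{xy}$ and $J_{xz}$ are coprime for distinct $x,y,z$;*
3. *outside a proper algebraic subset of $\mathbb X$, the forms $[V]_s$ and $[g_t]_s$ are independent for all $s,t$.*

*Proof.* Degrees in a row add under multiplication, so the factors of $J_{xy}$ involve disjoint sets of rows. If $J_{xy}$ is reducible or ignores a row, it therefore equals $A(P_{K_1})B(P_{K_2})$ for a partition of $K$ into two nonempty sets. For a fixed partition, this says that a coefficient matrix, linear in $r$, has rank at most one. That holds either for a null set of $r$ or for all $r$.

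Suppose it holds for all $r$. In a linear space of matrices of rank at most one, all matrices share a left factor or all share a right factor. Put $\ell=\mathbf 1_x-\mathbf 1_y$. After exchanging $K_1$ and $K_2$ if needed, we get
$$D\,\ell^TG=A(P_{K_1})B(P_{K_2})^T$$
with $A$ scalar and $B$ vector-valued. The direction of $\ell^TG$ is thus independent of any row $t\in K_1$. However, $\partial_d(\ell^TG)=\gamma(\ell\cdot g_t)\,d^TG$, and $\ell\cdot g_t\not\equiv0$ by Lemma 1. So every $d\in T_t$ is a multiple of $\ell$, which is impossible. This proves the first claim.

Item 1 follows because a shaping reward has $J_{xy}=0$ for $x,y\in S_s$. By Lemma 1(b), the irreducible polynomials $J_{xy}$ and $J_{xz}$ are then not proportional, which gives item 2.

Their ratio is therefore in lowest terms, so it depends on every row. Take $x,y,z\in S_s$. If $[g_t]_s$ were identically proportional to $[V]_s$, then by (5) this ratio would not depend on row $t$. This proves item 3. ∎

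**Lemma 3.** *For almost every $r$, the following holds for all $r'\in\mathbb R^K$ and $\gamma'\in(0,1)$. The function $V'=(I-\gamma'P)^{-1}r'$ falls into one of three cases:*

- *(A) $V'\equiv\varphi$ for a flat potential $\varphi$;*
- *(B) $\gamma'=\gamma$ and $V'\equiv\kappa V+\varphi$, with $\kappa\ne0$ and $\varphi$ flat;*
- *(C) outside a proper algebraic set, $[V]_s$ and $[V']_s$ are independent for every $s$.*

*Proof.* Primes denote objects built from $(r',\gamma')$. Suppose that (A) and (C) fail. Then $[V]_s$ and $[V']_s$ are identically dependent for some $s$. For distinct $x,y,z\in S_s$, this gives $J_{xy}J'_{xz}=J_{xz}J'_{xy}$. By Lemma 2, $J_{xy}$ divides $J'_{xy}$, and $J'_{xy}\neq0$ by Lemma 1(b). Since $J_{xy}$ already has degree one in every row,
$$J'_{xy}=\kappa J_{xy}\quad\text{for a constant }\kappa\ne0.\tag{7}$$
If $\gamma'=\gamma$, Lemma 1(b) applied to $r'-\kappa r$ gives (B). It remains to show that $\gamma'\ne\gamma$ is possible only for a null set of $r$.

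At a generic $P$, let $d\in T_s$ satisfy $d\cdot V=0$. Then $d\cdot V'=0$ as well, so (5) and (7) give $\partial_d(D'/D)=0$. The form $d\mapsto D'\partial_dD-D\,\partial_dD'$ is therefore a multiple of $[V]_s$. Its value at $\mathbf 1_x-\mathbf 1_y$ is the polynomial
$$W_{xy}=DD'\Big[\gamma'\big(g'_s(x)-g'_s(y)\big)-\gamma\big(g_s(x)-g_s(y)\big)\Big].$$
We obtain $W_{xy}J_{xz}=W_{xz}J_{xy}$, so $J_{xy}$ divides $W_{xy}$. Note that $W_{xy}$ depends on neither $r$ nor $r'$.

We claim that $W_{xy}\ne0$ when $\gamma'\ne\gamma$. The polynomial $D(g_s(x)-g_s(y))$ is nonzero and affine in each row, so it is nonzero at some deterministic transition matrix. There, the hitting times of $s$ from $x$ and $y$ differ, say $\tau_x<\tau_y\le\infty$. Redirect row $s$ to $x$, which changes neither time. With $i=\tau_x+1$ and $j=\tau_y+1$,
$$\gamma\big(g_s(x)-g_s(y)\big)=\frac{\gamma^i-\gamma^j}{1-\gamma^i}=\frac{\sum_{0\le l<j-i}\gamma^l}{\sum_{1\le l\le i}\gamma^{-l}} .$$
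This is strictly increasing in $\gamma$, which proves the claim.

For fixed $\gamma'\ne\gamma$, the polynomial $W_{xy}$ has finitely many divisors up to scale. The linear map $r\mapsto J_{xy}$ has a kernel of dimension at most $n-3$, by Lemma 1(b). So the vectors $r$ for which $J_{xy}$ divides $W_{xy}$ lie in finitely many subspaces of dimension at most $n-2$. The corresponding set of pairs $(r,\gamma')$ is semialgebraic and has dimension at most $n-1$. Its projection to $\mathbb R^n$ is null. ∎

### A.2 What the Demonstrations Reveal

Let $Z$ be the set of dynamics at which some policy gives three distinct states the same value. For a fixed policy and dynamics, equality at three given states imposes two independent linear equations on the policy's reward vector. By the semialgebraic fiber dimension theorem, for generic $R$ the relatively closed set $Z$ has codimension at least two. Hence $U\setminus Z$ is connected and has full measure in $U$.

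Fix a routine. Let $\eta$ denote all rows other than those of $P$. For $v\in\mathbb R^K$, let $\bar v$ be the extension of $v$ to $\mathcal S$ that satisfies the Bellman optimality equation outside $K$. Define
$$M(v,\eta)=\max_{s\in K,\ b\ne\pi(s)}\big[R(s,b)+\gamma\,p_{sb}\cdot\bar v-v(s)\big],\qquad F(v)=\Pr_\eta[M(v,\eta)<0].$$

**Lemma 4.** *For any crowd:*

1. *the trajectory law determines the function $h$ of (1) almost everywhere;*
2. *$F$ is nondecreasing in the direction $\mathbf 1$ and continuous outside finitely many hyperplanes.*

*If the crowd is connected, $R$ is generic and the routine is disputed, then there is also a nonempty open set $O\subset\prod_{s\in K}U_{s\pi(s)}$ on which*
$$F(V+\varepsilon\mathbf 1)>F(V)>0\quad\text{for all }\varepsilon>0.\tag{8}$$

*Proof.* Some optimal policy agrees with $\pi$ on $K$ if and only if $M(V,\eta)\le0$, and in that case $\bar V$ is the optimal value. Equality means a tie, which has probability zero. So adoption coincides almost surely with $M(V,\eta)<0$, and independence gives (1).

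Up to a null event, a trajectory plays only pairs of the routine exactly when it starts in $K$ and its expert adopts the routine. Its empirical transition matrix then converges to $P$. On this event the limit has density $(|K|/|\mathcal S|)h$, which proves item 1.

For $\varepsilon>0$ we have $\overline{v+\varepsilon\mathbf 1}\le\bar v+\varepsilon\mathbf 1$, so
$$M(v+\varepsilon\mathbf 1,\eta)\le M(v,\eta)-(1-\gamma)\varepsilon .\tag{9}$$
This gives monotonicity. Next, $M$ always equals one of finitely many functions $M_j$, obtained by fixing $(s,b)$ and a policy outside $K$. Each $M_j$ is rational in $\eta$, affine in $v$, and strictly decreasing along $\mathbf 1$. The vectors $v$ for which $M_j(v,\cdot)$ vanishes identically thus lie in a hyperplane. Outside these hyperplanes, $M(v,\eta)\ne0$ almost surely, and $F$ is continuous by dominated convergence. This proves item 2.

For the last claim, the continuous function $M(V(P),\eta)$ takes both signs on the connected set $U\setminus Z$, so it vanishes somewhere on it. At that point $\bar V$ is the optimal value, and it is nonconstant on every support. It does not depend on the rows $p_{sb}$ with $s\in K$ and $b\ne\pi(s)$. Small changes of these rows therefore give $\eta^-$ and $\eta^+$ with
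$$M(V,\eta^-)<0<M(V,\eta^+).$$
These inequalities persist for $P$ in a neighborhood $O$. For such $P$, since the range of $\eta$ is connected, the open sets $\{M<0\}$ and $\{0<M<(1-\gamma)\varepsilon\}$ are nonempty. Both have positive probability, and (9) gives (8). ∎

### A.3 Proof of Theorem 1

**Step 1: an additive equation.** By Lemma 4, almost everywhere,
$$F(V)\prod_sf_s(p_s)=F'(V')\prod_sf'_s(p_s).\tag{10}$$
Take $O$ from Lemma 4, and consider the three cases of Lemma 3. By Lemma 1(b), the preimage of a hyperplane under $V$ lies in a proper algebraic set. The same holds for $V'$ except in case (A), where $F'(V')$ is constant. Both sides of (10) are positive almost everywhere on $O$.

We can therefore shrink $O$ to a product of open balls on which:

- $F(V)$ and $F'(V')$ are continuous and positive;
- $[V]_t\ne0$ for every $t$;
- in case (C), $[V]_t$ and $[V']_t$ are independent for every $t$.

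The continuous function $\Lambda=\log F(V)-\log F'(V')$ is almost everywhere a sum of functions of single rows. So the identity
$$\Lambda(P)=\sum_s\Lambda(p_s,\tilde P_{-s})-(n-1)\Lambda(\tilde P)$$
holds for almost all $P,\tilde P\in O$, where $\tilde P_{-s}$ denotes the rows of $\tilde P$ other than $s$. By continuity it holds for all of them. Thus $\Lambda(P)=\sum_sw_s(p_s)$ everywhere on $O$, for some functions $w_s$.

**Step 2: each $w_s$ is constant.** Let
$$E_s(P)=\{d\in T_s:\ d\cdot V=d\cdot V'=0\}.$$
This space has constant dimension and varies smoothly on $O$. By (5), adding a small $d\in E_s(P)$ to row $s$ changes neither $V$ nor $V'$. Hence $w_s(p_s+d)=w_s(p_s)$.

Fix $P\in O$. We claim that the spaces $E_s(\tilde P)$, over all $\tilde P\in O$ with $\tilde p_s=p_s$, span $T_s$. Otherwise some nonzero form $\lambda$ annihilates all of them. Then $\lambda$ lies in the span of $[V]_s$ and $[V']_s$ at every such $\tilde P$.

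In cases (A) and (B), this span is the line through $[V]_s$. Changing a row $t\ne s$ turns $V$ into $V+\varepsilon g_t$ with $\varepsilon\ne0$. So every $[g_t]_s$ with $t\ne s$ is a multiple of $\lambda$, contradicting (6).

In case (C), suppose first that $\lambda$ is not a multiple of $[V']_s$ at $P$. Change a row $t\ne s$ along a direction $d$ with $d\cdot V'=0$ and $d\cdot V\ne0$. This fixes $V'$ and turns $V$ into $V+\varepsilon g_t$ with $\varepsilon\ne0$. Both $[V]_s$ and $[V+\varepsilon g_t]_s$ lie in the plane spanned by $\lambda$ and $[V']_s$. So every $[g_t]_s$ with $t\ne s$ lies in this plane, again contradicting (6). If instead $\lambda$ is a multiple of $[V']_s$, exchange the roles of $V$ and $V'$. The claim follows.

We can now choose matrices $\tilde P^i$ and smooth vector fields $d_i(p)\in E_s(p,\tilde P^i_{-s})$ that form a basis of $T_s$ at $p=p_s$. For small $\tau_i$, each map $p\mapsto p+\tau_id_i(p)$ preserves $w_s$. Apply these maps successively, starting from $p_s$. The result has an invertible derivative in $(\tau_i)$ at zero, so it covers a neighborhood of $p_s$. Hence $w_s$ is locally constant, and therefore constant on its ball.

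**Step 3: conclusion.** We now have $F'(V')=cF(V)$ on $O$, with $c>0$. For small $\varepsilon>0$, add to each row $t$ a small vector $d_t\in T_t$ with $\gamma\,d_t\cdot V=(1-\gamma)\varepsilon$. Substitution in the Bellman equation shows that $V$ becomes $V+\varepsilon\mathbf 1$.

In cases (A) and (C), we can also require $d_t\cdot V'=0$, which leaves $V'$ unchanged. Then $F(V+\varepsilon\mathbf 1)=F(V)$, contradicting (8). So case (B) holds, and (8) gives
$$F'(V'+\kappa\varepsilon\mathbf 1)>F'(V').$$
Since $F'$ is nondecreasing along $\mathbf 1$, we have $\kappa>0$. Finally, $r'=\kappa r+(I-\gamma P)\varphi$ with $\varphi$ flat, which is the assertion. ∎

### A.4 Proof of Theorem 2

At any $\mathcal P\in U\setminus Z$, every optimal policy is used. Indeed, the optimal value is nonconstant on every support, so we can slightly worsen each other tied action and make that policy uniquely optimal on an open set. By continuity, every $\mathcal P\in U$ has an optimal policy that is used.

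If only one policy is used, the first case holds. Otherwise every policy is suboptimal with positive probability, and every used policy $\pi$ is a disputed routine. Theorem 1 gives $\gamma'=\gamma$, together with a scale $\kappa_\pi>0$ and a flat potential $\varphi_\pi$ for each used $\pi$. We show that these do not depend on $\pi$.

Join two used policies when they differ at exactly one state. For each component of this graph, consider the dynamics in $U\setminus Z$ at which one of its policies is optimal. These sets are nonempty, relatively closed, and cover $U\setminus Z$. They are disjoint, because the optimal policies of a given MDP form a product set. Since $U\setminus Z$ is connected, so is the graph.

Let two used policies $\pi$ and $\tilde\pi$ differ only at $s$, and put $\psi=\varphi_\pi-\varphi_{\tilde\pi}$. On their $n-1$ common pairs, $\psi$ is flat and its shaping reward equals $(\kappa_{\tilde\pi}-\kappa_\pi)R$. The shaping rewards on these pairs form a space of dimension at most $n-3$, so a generic $R$ is not one of them. Hence $\kappa_\pi=\kappa_{\tilde\pi}$.

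It follows that $(I-\gamma P)\psi$ vanishes outside $s$, so $\psi$ is a multiple of $g_s$ for every transition matrix $P$ of $\pi$. For $t\ne s$, the potential $\psi$ is constant on $S_t$. By Lemma 1(a), $g_s$ is nonconstant on $S_t$ for some $P$. Hence $\psi=0$.

Thus one scale and one potential serve all used policies, and $R'\simeq R$ on $\Omega$. The last assertion follows because every $\mathcal P\in U$ has an optimal policy that stays in $\Omega$. ∎

### A.5 Proof of Theorem 3

For a used policy $\pi$, let $\Gamma_\pi$ be the open set of matrices $P$ such that the $f_s$ are smooth and positive near $p_s$, $F$ is smooth and positive near $V(P)$, and the independence in Lemma 2(3) holds. Under that independence, $P\mapsto V$ is a submersion by (5), so preimages of null sets are null. By (S), $\Gamma_\pi$ carries all the mass of $h$. Equation (2) holds on $\Gamma_\pi$.

**Nondegeneracy.** By (8), there is $P^0\in\Gamma_\pi$ at which $\ell=\nabla\Phi(V)$ satisfies $\ell\cdot\mathbf 1>0$. On the affine space $P^0+\prod_s\ker[V]_s$, the value $V$ is constant and $m_t=\ell\cdot g_t$.

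Suppose that some $m_t$ vanishes identically on this space. For each $s$, differentiate at $P^0$ along some $d\in\ker[V]_s$ with $d\cdot g_t\ne0$. This gives $\ell\cdot g_s=0$ for all $s$, so $\ell=0$, a contradiction. The $m_t$ are thus nonzero rational functions on this space. So there is a nonempty open subset of $\Gamma_\pi$ on which all $m_t\ne0$ and $\nabla\Phi\cdot\mathbf 1>0$.

**The exact system.** On this subset, (2) shows that the forms $H_{st}(e)$ span the same plane as $[V]_s$ and $[g_t]_s$. A solution $X$ of (3) has $[GX_\pi]_s$ in this plane for every $t\ne s$. By (6), these planes intersect in the line through $[V]_s$. By Lemma 3, $X_\pi$ is a multiple of $R_\pi$ plus a shaping reward.

The gluing argument of A.4 did not use the sign of the scales. Hence the vectors satisfying (3) on all the sets $\Gamma_\pi$ are exactly those of the form $\kappa R$ plus a shaping reward on $\Omega$, with $\kappa\in\mathbb R$.

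Any other vector violates (3) on an open set of positive probability. So the dimension of the solution space almost surely drops as anchors are added, until this minimal space is reached. Choose $k$ so that, with probability at least $1-\delta/2$, the anchors reach it, cover $\Omega$, and include a point with $\nabla\Phi\cdot\mathbf 1>0$. Condition on such anchors.

For a solution with scale $\kappa\neq0$, equation (4) returns $m_s/\kappa$. At every anchor,
$$\sum_sm_s=\frac{\nabla\Phi\cdot\mathbf 1}{1-\gamma}\ge0,$$
with strict inequality at one of them. So step 4 selects $\kappa>0$.

**Sampling error.** Apply Hoeffding's inequality, with a union bound over experts, states and visit counts. With probability tending to one, every retained empirical matrix is within $O(N^{-3/4}\sqrt{\log N})$ of the true one. On a compact neighborhood of an anchor, each state is reached within $n$ steps with probability bounded below. So, with probability tending to one, all experts whose matrices lie in these neighborhoods are retained.

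Let $q$ be the largest dimension of $\mathbb X$ over the policies. Use bandwidth $N^{-\alpha}$ and a smooth, compactly supported kernel of order at least $1/(2\alpha)$. For $h$ and its first two derivatives at an anchor:

- the bias is $O(N^{-1/2})$;
- the standard deviation is $O(N^{-1/2+\alpha(q/2+2)})$;
- replacing true matrices by empirical ones costs $O(N^{-3/4+\alpha(q+3)}\sqrt{\log N})$.

For small enough $\alpha$, all three are $O(N^{-1/2+\beta})$. Since $h>0$ at the anchors, the coefficients of (3) and (4) are estimated at this rate in probability.

On the orthogonal complement of the shaping rewards, the exact system has a one-dimensional kernel. Its least singular vector is therefore locally Lipschitz in the coefficients, up to sign, and step 4 selects the correct sign with probability tending to one. Thus $\hat R=\kappa R+\text{shaping}+\zeta$ on $\Omega$, for a fixed $\kappa>0$, with $\|\zeta\|_\infty=O(N^{-1/2+\beta})$ in probability.

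Every $\mathcal P\in U$ has an optimal policy that stays in $\Omega$. So the loss of $\hat\pi_{\mathcal P}$ is at most $2\|\zeta\|_\infty/(\kappa(1-\gamma))$, uniformly over $U$. ∎
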